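# THE EXACT PRICE OF A STOCHASTIC NOISE ESTIMATE IN DOWNWARD CONTINUATION

Claude

*Autonomous unpublished manuscript*

**Abstract -** A potential is to be continued from an orbit of radius $r$ down to a sphere of radius $R$. Its smoothness and the spectrum of the Gaussian noise are unknown, and a fixed number $m\ge2$ of independent measurements is available. We ask by which factor the mean square error of the best automatic method exceeds that of the best spectral cut-off.

For isotropic noise the factor that can be guaranteed is exactly $\max\{1,\bar s\}$, where $\bar s>0$ solves $(1+\bar s/m)^m=(r/R)^2(1+\bar s)$. Automatic regularization is therefore asymptotically free for all spectra if and only if $(r/R)^2\le\frac12(1+1/m)^m$. For the Earth and two measurements, the critical height is 386 km.

We also determine the factor for each individual spectrum, and give one parameter choice rule that comes arbitrarily close to all these factors at once. The lower bounds are not restricted to cut-off methods. Although the spectrum is estimated consistently, having to estimate it can raise the factor, even if the noise happens to be white. Finally we find the critical constant of the balancing principle, and the exact factors for the comparison with the ideal filter and for anisotropic noise.

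## 1. INTRODUCTION

A satellite at radius $r$ sees the spherical harmonics of degree $k$ of the geopotential damped by $q^{-k}$, where $q=r/R$. Undoing this damping amplifies the noise exponentially, so the expansion has to be truncated. The best truncation degree depends on the unknown field and on the noise spectrum, which is usually unknown as well.

Bauer [2] proposed to estimate the noise from independent data sets and to insert the estimate into Lepskij's balancing principle [14]; see also [3, 4]. His analysis concerns polynomially ill-posed problems, takes the tuning constant $\kappa=4\ln\delta^{-1}$ at noise level $\delta$, and loses a logarithm. His experiments concern downward continuation with $q=1.03$ and $q=1.06$. There the fixed value $\kappa=0.25$ gave nearly the best truncation. This raises a question: *what is really lost by estimating the noise, and how does the loss depend on the height of the orbit?*

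For known noise, unbiased risk estimation is asymptotically exact in polynomially ill-posed problems [10]. Stronger penalties are developed in [8], sharp adaptation for exponentially ill-posed problems in [9], and a refined Lepskij rule in [15]. The closest result is due to Golubev [11]. He allows severe ill-posedness and white noise of unknown level, and compares with the best risk *plus* a penalty. In our problem that penalty is of the same order as the variance. Unknown noise distributions are treated in [12], with the number of measurements tending to infinity. To our knowledge, no exact constant or matching lower bound is available for an unknown spectrum and a fixed number of measurements.

The mechanism behind our answer is the following. Degree $k$ has $2k+1$ coefficients. Pure noise therefore imitates a signal-to-noise ratio $s$ in this degree with probability about $e^{-kJ(s)}$, where $J$ depends on $m$. Accepting the imitation costs about $\delta^2q^{2k}$. On the two-dimensional sphere both exponents are linear in $k$, and their balance produces a finite, nontrivial constant.

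Several tools are borrowed. Penalizing by an envelope of the noise is the risk hull idea [8, 11]. Penalties based on Fisher tails appear in [1] for a single unknown variance. Thresholds given by a large deviation equation occur in block thresholding [7]. The lower bound uses the change of measure of [6, 14], but here the *noise spectrum* is changed together with the signal. This is what makes the answer depend on $m$.

## 2. PARAMETER SELECTION WITH ESTIMATED NOISE

### 2.1. Preliminaries and Notation

Let $\mathcal X=L^2(S^2)$. Write $\theta_k\in\mathbb R^{d_k}$, $d_k=2k+1$, for the coefficients of degree $k\ge0$ of $x\in\mathcal X$. We call $x$ band-limited if only finitely many $\theta_k$ are nonzero. The operator $A$ multiplies $\theta_k$ by a known $\sigma_k>0$, where $\sigma_k/\sigma_{k+1}\to q>1$. This covers $\sigma_k=q^{-k}$ and the polynomial factors occurring in gradiometry. Put $L=2\ln q$.

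**Definition 2.1 (Noise Model)**
*A spectrum is a sequence $a$ with $0<a_k\le1$ and $a_k^{1/k}\to1$. We observe*
$$y^{(i)}=Ax+\delta\sqrt m\,\xi^{(i)},\qquad i=1,\dots,m.$$
*All coefficients of all $\xi^{(i)}$ are independent, and those of degree $k$ are $N(0,a_k)$. Both $\delta>0$ and $a$ are unknown. A method is any measurable map from the data to $\mathcal X$.*

Let $Z_k^{(i)}$ be the degree $k$ part of $y^{(i)}$, divided by $\sigma_k$. Its average over $i$ is $Z_k=\theta_k+\eta_k$. The propagated variance and its estimate are
$$v_k=\mathbb E|\eta_k|^2=\delta^2a_kd_k\sigma_k^{-2},\qquad \tilde v_k=\frac1{m(m-1)}\sum_{i=1}^m|Z_k^{(i)}-Z_k|^2. \tag{1}$$
For $m=2$ this is the half-difference estimate of [3]. The variables $|\eta_k|^2/v_k$ and $\tilde v_k/v_k$ are independent chi-square variables, normalized to mean one, with $d_k$ and $(m-1)d_k$ degrees of freedom. For comparison, $m=\infty$ will denote known noise: the $Z_k$ are observed and $\tilde v_k=v_k$.

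We have $v_k\le\delta^2e^{kL+o(k)}$ uniformly in $a$, and $v_k=\delta^2e^{kL+o(k)}$ for each fixed $a$.

The cut-off solution $x_n^\delta$ has the components $Z_0,\dots,Z_n$. Set
$$b_n=\sum_{k>n}|\theta_k|^2,\qquad N_n=\sum_{k\le n}|\eta_k|^2,\qquad V_n=\sum_{k\le n}v_k,\qquad \mathrm{Opt}(x)=\min_n\,(b_n+V_n).$$
Then $\|x-x_n^\delta\|^2=b_n+N_n$, and $\mathrm{Opt}(x)$ is the mean square error of the best cut-off.

**Definition 2.2 (Price)**
*Consider the inequality*
$$\mathbb E\|x-\hat x\|^2\le\Gamma\,\mathrm{Opt}(x)+K'\delta^2\qquad\text{for all }x\in\mathcal X,\ \delta>0. \tag{2}$$

- *The uniform price $\Gamma_m$ is the infimum of all $\Gamma$ for which some method satisfies (2) for all spectra, with one finite $K'$.*
- *A method is safe if $\sup_{\delta,a}\delta^{-2}\mathbb E\|x-\hat x\|^2<\infty$ for every band-limited $x$.*
- *The price $\Gamma_m(a)$ of a spectrum is the infimum of all $\Gamma$ for which some safe method satisfies (2) for this $a$, with some finite $K'$.*

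Every method that satisfies (2) uniformly in $a$ is safe, however large its constants are. Hence $\Gamma_m(a)\le\Gamma_m$. Safety serves to exclude methods that have one particular spectrum built in.

The prices will be expressed through
$$J(s)=m\ln(1+s/m)-\ln(1+s),\qquad s\ge0, \tag{3}$$
read as $s-\ln(1+s)$ for $m=\infty$. This function increases strictly from $0$ to $\infty$, and $J(s)\sim(1-1/m)s^2/2$ at $0$. Let $\bar s=\bar s_m$ solve $J(\bar s)=L$, and define
$$\Psi_n=\max\Big\{\sum_{k\le n}s_kv_k:\ s_k\ge0,\ \sum_{k\le n}J(s_k)\le L\Big\},\qquad \Pi_n=\max\{V_n,\Psi_n\}. \tag{4}$$
A tilde on $V_n,\Psi_n,\Pi_n$ means that $v_k$ is replaced by $\tilde v_k$. All feasible $s_k$ are at most $\bar s$, so
$$\bar s\,v_n\le\Psi_n\le\bar s\,V_n,\qquad \tilde\Psi_n\le\bar s\,\tilde V_n,\qquad|\tilde\Psi_n-\Psi_n|\le\bar s\sum_{k\le n}|\tilde v_k-v_k|. \tag{5}$$

Below, $\varepsilon\in(0,1]$ is a tolerance. Constants $C$ may depend on $A$, $m$ and fixed tuning constants. Constants $K$ may also depend on $\varepsilon$. Neither depends on $x$, $\delta$ or $a$.

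### 2.2. Error Behavior

By Minkowski's inequality, the $L^p$ norms of $|\eta_k|^2$ and $\tilde v_k$ are at most $C_pv_k$, with $C_2=\sqrt3$. Let $G_k$ be the event that
$$\big||\eta_k|^2-v_k\big|\le\varepsilon v_k,\qquad|\tilde v_k-v_k|\le\varepsilon v_k,\qquad|\langle\theta_k,\eta_k\rangle|\le\varepsilon|\theta_k|\sqrt{v_k}.$$
Markov's inequality for fourth moments gives
$$\mathbb P(G_k^c)\le C\varepsilon^{-4}d_k^{-2}. \tag{6}$$
For the rare events we need the exact exponent.

**Lemma 2.1**
*For $t\ge1$ we have $\mathbb P\{|\eta_k|^2\ge t\tilde v_k\}\le\exp(-d_kJ(t-1)/2)$.*

**Proof**
For $0\le\lambda<1$,
$$\mathbb E\exp\Big(\frac{\lambda d_k}{2v_k}\big(|\eta_k|^2-t\tilde v_k\big)\Big)=e^{-d_kf(\lambda)/2},\qquad f(\lambda)=\ln(1-\lambda)+(m-1)\ln\Big(1+\frac{\lambda t}{m-1}\Big). \tag{7}$$
For $m=\infty$ the last term is $\lambda t$. The choice $\lambda=(1-1/m)(1-1/t)$ gives $f(\lambda)=J(t-1)$. q.e.d.

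The next lemma shows that, apart from a contribution of order $\delta^2$, all degrees together spend at most the single budget $L$ in (4).

**Lemma 2.2**
*There are events $B_k$ such that $W=\sum_k|\eta_k|^2\mathbf 1_{B_k}$ satisfies $\mathbb EW\le K\delta^2$, and*
$$|\eta_k|^2\le(1+\varepsilon)(1+\bar s)\tilde v_k\quad\text{outside }B_k, \tag{8}$$
$$N_n\le(1+\varepsilon)(\tilde V_n+\tilde\Psi_n)+W\quad\text{for all }n. \tag{9}$$

**Proof**
Put $g=J(\varepsilon)$ and
$$s_k=\Big(\frac{|\eta_k|^2}{(1+\varepsilon)\tilde v_k}-1\Big)_+,\qquad e_k=\min\{J(s_k),L\},\qquad B_n=\Big\{\sum_{k\ge n}e_k\ge L\Big\}.$$
The events $B_n$ decrease. Thus the indices $k$ at which $B_k$ fails form a final segment, and on it $\sum J(s_k)<L$. Since $|\eta_k|^2\le(1+\varepsilon)(1+s_k)\tilde v_k$, this proves (8) and (9).

The function $u\mapsto J(e^u-1)$ is convex and vanishes at $0$, so it is superadditive. This means
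$$J\big((1+\varepsilon)(1+s)-1\big)\ge J(s)+g.$$
Lemma 2.1 now yields $\mathbb P\{e_k>u\}\le e^{-k(u+g)}$ for $0\le u<L$. With $\lambda=n(1+g/(2L))$ and $k\ge n$ we obtain
$$\mathbb Ee^{\lambda e_k}=1+\int_0^L\lambda e^{\lambda u}\,\mathbb P\{e_k>u\}\,du\le1+k(L+g/2)e^{-kg/2}.$$
The product of the right-hand sides over all $k$ converges, and the $e_k$ are independent. Hence $\mathbb P(B_n)\le Ke^{-n(L+g/2)}$.

Choose $p$ with $(1-1/p)(L+g/2)>L$. Hölder's inequality gives
$$\mathbb EW\le\sum_kC_pv_k\,\mathbb P(B_k)^{1-1/p}\le K\delta^2.$$
q.e.d.

### 2.3. Regularization with an Estimated Spectrum

Let $n_*$ be the smallest minimizer of
$$-\|x_n^\delta\|^2+\mathrm{pen}(n),\qquad \mathrm{pen}(n)=(1+\varepsilon)^3(\tilde V_n+\tilde\Pi_n). \tag{10}$$
This rule uses neither $\delta$ nor $a$.

**Theorem 2.3**
*For all sufficiently small $\varepsilon$, and for all $x$, $\delta$ and $a$,*
$$\mathbb E\|x-x_{n_*}^\delta\|^2\le(1+C\varepsilon)\min_n\,(b_n+\Pi_n)+K\delta^2. \tag{11}$$
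*For the simpler penalty $\mathrm{pen}(n)=(1+c)\tilde V_n$ with $c>\bar s$ and $c\ge1$, the same bound holds with $cV_n$ in place of $\Pi_n$. In particular, both rules are safe.*

**Proof**
By (9),
$$(1+\varepsilon)\sqrt{N_j}\le\sqrt{\mathrm{pen}(j)}+(1+\varepsilon)\sqrt W\qquad\text{for all }j. \tag{12}$$
Almost surely $W<\infty$ and $\mathrm{pen}(j)\to\infty$. As $\|x_j^\delta\|\le\|x\|+\sqrt{N_j}$, the criterion tends to infinity, so $n_*$ exists. Fix $n$, and write $\ell=b_{n_*}+N_{n_*}$ and $T_j=b_j+\Pi_j$.

*Part 1: (a rough bound for every outcome)*
If $n_*\le n$, minimality gives $\sum_{n_*<k\le n}|Z_k|^2\le\mathrm{pen}(n)$. Hence $\ell\le b_n+2\,\mathrm{pen}(n)+3N_n$.

If $n_*>n$, minimality gives
$$\sqrt{\mathrm{pen}(n_*)}\le\sqrt{\mathrm{pen}(n)}+\sqrt{b_n}+\sqrt{N_{n_*}}.$$
Together with (12) this implies $\varepsilon\sqrt{N_{n_*}}\le\sqrt{\mathrm{pen}(n)}+\sqrt{b_n}+2\sqrt W$. Moreover $b_{n_*}\le b_n$.

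Since $\mathrm{pen}(n)\le C\tilde V_n$, both cases lead to
$$\ell\le K_1\,(b_n+N_n+\tilde V_n+W). \tag{13}$$

*Part 2: (the rare outcomes)*
Let $\Omega_0=\bigcap_{k>k_0}G_k$. By (6) we can fix $k_0$, independently of $x,\delta,a,n$, such that $4K_1\mathbb P(\Omega_0^c)^{1/2}\le\varepsilon$. The $L^2$ norm of $b_n+N_n+\tilde V_n$ is at most $4T_n$. So (13) and the Cauchy–Schwarz inequality give
$$\mathbb E\,\ell\,\mathbf 1_{\Omega_0^c}\le\varepsilon T_n+K\delta^2. \tag{14}$$

*Part 3: (the typical outcomes)*
Put $D=\sum_{k\le k_0}(|\eta_k|^2+\tilde v_k+v_k)$, so that $\mathbb ED\le K\delta^2$. On $\Omega_0$, both $|N_j-V_j|$ and $\sum_{k\le j}|\tilde v_k-v_k|$ are at most $\varepsilon V_j+D$. With (5) it follows that
$$|\mathrm{pen}(j)-N_j-\Pi_j|\le C(\varepsilon\Pi_j+D)\qquad\text{for all }j.$$
After adding $\|x\|^2$, the criterion at $j$ equals
$$b_j+\mathrm{pen}(j)-N_j-2\sum_{k\le j}\langle\theta_k,\eta_k\rangle.$$
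The term $2|\langle\theta_k,\eta_k\rangle|$ is at most $\varepsilon(|\theta_k|^2+v_k)$ for $k>k_0$, and at most $\varepsilon|\theta_k|^2+|\eta_k|^2/\varepsilon$ otherwise. Its sum over $\min\{n,n_*\}<k\le\max\{n,n_*\}$ is therefore at most $\varepsilon(T_n+T_{n_*})+D/\varepsilon$. Comparing the criterion at $n_*$ and at $n$ gives
$$(1-C\varepsilon)T_{n_*}\le(1+C\varepsilon)T_n+KD.$$
Also $\ell\le(1+\varepsilon)T_{n_*}+D$ on $\Omega_0$. Taking expectations and adding (14) proves (11).

For the simpler penalty, take $\varepsilon$ so small that $(1+\varepsilon)^3(1+\bar s)\le1+c$. Then (12) follows from (8), and the three parts apply with $cV_j$ in place of $\Pi_j$. q.e.d.

**Remark**
If $\bar s<1$ we may take $c=1$, which is ordinary unbiased risk estimation with estimated variances. This rule does not involve $\varepsilon$. It is thus asymptotically as good as the best cut-off, although the problem is exponentially ill-posed.

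### 2.4. Signals that No Safe Method Recovers

**Lemma 2.4**
*Fix a safe method $\hat x$, a spectrum $a$, a band-limited $x_0$ and $\beta\in(0,1)$. For each $n$ let $(s_k)_{k\le n}$ be feasible in (4), with $S_n:=\sum_{k\le n}s_kv_k\ge\bar sv_n$. Then there are $u_n\in\mathcal X$, containing only degrees $k\le n$ with $s_k>0$, such that*
$$\|u_n\|^2=(\beta+o(1))S_n,\qquad \mathbb E\|x-\hat x\|^2\ge(\beta-o(1))S_n\quad\text{at }x=x_0+u_n.$$
*The terms $o(1)$ refer to $n\to\infty$ and are uniform in $\delta$.*

**Proof**
Put $s_k'=\beta s_k$. The quotient $J(\beta s)/J(s)$ is continuous and less than $1$ on $(0,\bar s]$, and tends to $\beta^2$ at $0$. Hence $\sum_kJ(s_k')\le L'$ for some $L'<L$ independent of $n$. We compare two laws of the data.

- Under $P_1$ the variances are $v_k$ and $x=x_0+u$. The coefficients of $u$ in degree $k\le n$ are independent $N(0,s_k'v_k/d_k)$, and the others vanish.
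- Under $P_0$ we have $x=x_0$, and the variances in the degrees $k\le n$ are raised to $(1+s_k'/m)v_k$. This noise fits Definition 2.1 with level $\delta\sqrt{1+\bar s}$.

Consider the $m$ observations of one coefficient of degree $k\le n$. Subtract the contribution of $x_0$, divide by $(mv_k/d_k)^{1/2}$, and rotate $(1,\dots,1)$ to the first axis. With $s=s_k'$, the resulting centered Gaussian vector has covariance
$$\mathrm{diag}(1+s,1,\dots,1)\ \text{ under }P_1,\qquad(1+s/m)I\ \text{ under }P_0.$$
Under $P_1$ its log-likelihood ratio has mean $J(s)/2$ and variance
$$\frac{(1-1/m)s^2}{2(1+s/m)^2}\le CJ(s).$$
For $m=\infty$ one compares $N(0,1+s)$ with $N(0,1)$ and finds the same expressions.

Summing over all coefficients, $\Lambda=\ln(dP_1/dP_0)$ has mean at most $(n+\frac12)L'$ and variance $O(n)$ under $P_1$. For a fixed $L''\in(L',L)$ we conclude $P_1\{\Lambda>nL''\}\to0$.

Let $E=\{\|\hat x-x_0\|^2>S_n/n\}$. Since $S_n\ge\delta^2e^{nL-o(n)}$, safety and Markov's inequality give $P_0(E)\le e^{-nL+o(n)}$. Therefore
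$$P_1(E)\le e^{nL''}P_0(E)+P_1\{\Lambda>nL''\}\to0.$$

Finally, $\|u\|^2$ has mean $\beta S_n$ and variance at most
$$2\sum_{k\le n}\frac{s_k^2v_k^2}{d_k}\le2\Big(\bar s\sum_{k<n/2}v_k\Big)^2+\frac2nS_n^2=o(S_n^2).$$
So some value $u_n$ of $u$ satisfies both $\|u_n\|^2=(\beta+o(1))S_n$ and $P_1(E\mid u=u_n)=o(1)$. Outside $E$ the norm of the error is at least $\|u_n\|-\sqrt{S_n/n}$. None of these estimates depends on $\delta$. q.e.d.

### 2.5. The Price

**Theorem 2.5**
*For $2\le m\le\infty$ and every spectrum $a$,*
$$\Gamma_m(a)=\max\Big\{1,\ \limsup_{n\to\infty}\frac{\Psi_n}{V_n}\Big\}. \tag{15}$$
*The rule (10) attains all these values up to a factor $1+C\varepsilon$. Furthermore*
$$\Gamma_m=\max\{1,\bar s_m\},\qquad\text{and}\qquad\Gamma_m=1\iff q^2\le\tfrac12\big(1+\tfrac1m\big)^m. \tag{16}$$

**Proof**
Let $\Gamma^*$ be the right-hand side of (15); it does not depend on $\delta$. For all but finitely many $n$ we have $\Pi_n\le(1+\varepsilon)\Gamma^*V_n$, and the remaining $\Pi_n$ are $O(\delta^2)$. Thus Theorem 2.3 gives the upper bound.

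Conversely, let a safe method satisfy (2). Its error on functions of degree at most $n$ is then at most $\Gamma V_n+K'\delta^2=(\Gamma+o(1))V_n$. The classical minimax risk for a Gaussian mean on this space is $V_n$, even with known noise. Hence $\Gamma\ge1$. Lemma 2.4, with $x_0=0$ and a maximizer in (4), gives $(\beta-o(1))\Psi_n\le(\Gamma+o(1))V_n$. Letting $n\to\infty$ and then $\beta\to1$ proves (15).

The bound $\Gamma_m\le\max\{1,\bar s\}$ follows from (5) and (11). For the converse consider
$$a_k=1\ \text{ if $k$ is a power of two},\qquad a_k=1/(k+1)\ \text{ otherwise}. \tag{17}$$
Along $n=2^i$ we have $V_{n-1}=o(v_n)$, and so $\Psi_n/V_n\to\bar s$ by (5). Finally, $\bar s\le1$ is equivalent to $L\le J(1)$. q.e.d.

The spectrum (17) has peaks. The dependence on $m$ persists for white noise and for power laws.

**Corollary 2.6**
*If $a_{k+1}/a_k\to1$, then $\Gamma_m(a)=\max\{1,w_m\}$, where*
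$$w_m=(1-q^{-2})\max\Big\{\sum_{j\ge0}s_jq^{-2j}:\ s_j\ge0,\ \sum_{j\ge0}J(s_j)\le L\Big\}.$$
*We have $(1-q^{-2})\bar s_m\le w_m\le\bar s_m$ and $w_2>w_3>\dots>w_\infty$.*

**Proof**
Put $v_k=0$ for $k<0$. Since $v_k/v_{k+1}\to q^{-2}$, dominated convergence gives $\sum_j|v_{n-j}/v_n-q^{-2j}|\to0$. Feasible $s_j$ lie in $[0,\bar s]$, so $\Psi_n/V_n\to w_m$. The two bounds follow from (5).

The maximum is attained, because the feasible set is compact for coordinatewise convergence and the objective is continuous on it. For $s>0$, $J(s)$ increases strictly with $m$. A maximizer for a larger $m$ therefore leaves slack for a smaller one, and its $s_0$ can be raised. q.e.d.

**Remark**
For $m=2$ the equation $J(\bar s)=L$ gives
$$1+\bar s_2=\big(q+\sqrt{q^2-1}\big)^2. \tag{18}$$
As $q\to\infty$, the price of white noise thus grows like $4q^2$ with two measurements, but only like $2\ln q$ with known noise.

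For a concrete case take $q=5/4$. Then $\bar s_2=3$ and $w_2\ge1.08$. For $m=\infty$ and $0\le u\le\frac12$ we have $su-J(s)\le-u-\ln(1-u)\le u^2$. Summing this with $u=q^{-2j}/2$ gives $w_\infty<0.63$. At this height, automatic regularization under white noise is free if the noise is known, and is not free if its spectrum must be estimated from two data sets.

The price is also paid by fixed solutions as $\delta\to0$.

**Corollary 2.7**
*Fix $a$, and let $\rho(x)=\limsup_{\delta\to0}\mathbb E\|x-\hat x\|^2/\mathrm{Opt}(x)$.*

- *The rule (10) has $\rho(x)\le(1+C\varepsilon)\Gamma_m(a)$ for every $x$ that is not band-limited.*
- *If $\Gamma_m(a)>1$, every safe method has $\rho(x)\ge\Gamma_m(a)$ on a dense $G_\delta$ subset of $\mathcal X$.*

**Proof**
If all $b_n$ are positive, then $\mathrm{Opt}(x)/\delta^2\to\infty$. This gives the first claim.

For fixed $\delta$ the sequence $d_k/v_k$ is bounded, so the law of the data is continuous in $x$ in total variation. Truncating the loss shows that the mean square error is lower semicontinuous in $x$, while $\mathrm{Opt}$ is upper semicontinuous. Hence the sets
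$$O_j=\bigcup_{\delta<1/j}\big\{x:\ \mathbb E\|x-\hat x\|^2>(\Gamma_m(a)-1/j)\,\mathrm{Opt}(x)\big\}$$
are open.

Let $x_0$ be band-limited. Apply Lemma 2.4 with a maximizer in (4), with $\beta$ close to $1$, and with a large $n$ for which $\Psi_n/V_n$ is close to $\Gamma_m(a)$. Since $\mathrm{Opt}(x_0+u_n)\le V_n$, we get $x_0+u_n\in O_j$ for every $\delta<1/j$. With $n$ fixed, $u_n\to0$ as $\delta\to0$. So $O_j$ is dense, and Baire's theorem applies. q.e.d.

### 2.6. The Constant in the Balancing Principle

With the estimate (1) and without an upper limit on the degree, the rule of [2] reads
$$n_\kappa=\min\Big\{n:\ \|x_j^\delta-x_n^\delta\|\le4\kappa\,\tilde V_j^{1/2}\ \text{ for all }j>n\Big\}.$$
Critical tuning constants are known in model selection [5] and in density estimation [13]. Here the critical value depends on the orbit.

**Theorem 2.8**
*Let $\kappa_c=\frac14\sqrt{1+\bar s}$.*

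- *If $\kappa>\kappa_c$, then $\mathbb E\|x-x_{n_\kappa}^\delta\|^2\le C(\mathrm{Opt}(x)+\delta^2)$ for all $x$, $\delta$ and $a$.*
- *If $\kappa<\kappa_c$, the mean square error is infinite for $x=0$ and the spectrum (17). Here $n_\kappa=\infty$ counts as an infinite error.*

**Proof**
Put $t=16\kappa^2$. If $t>1+\bar s$, fix $\varepsilon$ with $(1+\varepsilon)^3(1+\bar s)\le t$. By (8), inequality (12) holds with $t\tilde V_j$ in place of $\mathrm{pen}(j)$. In particular $n_\kappa$ is almost surely finite.

Fix $n$. If $n_\kappa\le n$, the squared error is at most $2(b_n+N_n)+2t\tilde V_n$. If $n_\kappa>n$, some $j\ge n_\kappa$ rejects $n_\kappa-1$, so that
$$(t\tilde V_j)^{1/2}<\sqrt{b_n}+\sqrt{N_j}.$$
Then (12) gives $\varepsilon\sqrt{N_j}\le\sqrt{b_n}+2\sqrt W$, and the squared error is at most $b_n+N_j$. Taking expectations proves the first claim.

If $t<1+\bar s$, choose $s\in(0,\bar s)$ with $t<1+s$. For $n=2^i$ consider the independent events
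$$|\eta_n|^2\ge\frac{1+s}{1+s/m}\,v_n,\qquad\tilde v_n\le\frac{v_n}{1+s/m},\qquad\tilde V_{n-1}\le2V_{n-1}.$$
The last one has probability at least $\frac12$. Let $I(u)=u-1-\ln u$. Cramér's theorem states that a normalized chi-square variable with $d$ degrees of freedom deviates from $1$ beyond $u$ with probability $e^{-dI(u)/2+o(d)}$. Since
$$I\Big(\frac{1+s}{1+s/m}\Big)+(m-1)\,I\Big(\frac1{1+s/m}\Big)=J(s),$$
all three events occur with probability $e^{-nJ(s)+o(n)}$. For $m=\infty$ the second event is certain and the second term is absent.

As $V_{n-1}=o(v_n)$, for large $n$ these events imply $|\eta_n|^2>t\tilde V_n$. Then $n_\kappa\ge n$, and the squared error is at least $v_n$. Its mean is therefore at least $\delta^2e^{n(L-J(s))-o(n)}$, which is unbounded in $n$. q.e.d.

### 2.7. Comparison with the Ideal Filter

Cut-off, Tikhonov regularization and all other spectral filters multiply $Z_k$ by a scalar. The best deterministic multipliers have the mean square error
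$$\mathrm{Opt}_F(x)=\sum_k\phi_k,\qquad\phi_k=\frac{v_k|\theta_k|^2}{v_k+|\theta_k|^2}.$$

**Theorem 2.9**
*If $\mathrm{Opt}$ is replaced by $\mathrm{Opt}_F$ in Definition 2.2, then the uniform price and the price of every spectrum equal $1+\bar s_m$.*

**Proof**
Apply Lemma 2.4 with $x_0=0$, $s_n=\bar s$ and all other $s_k=0$. The error at $u_n$ is at least $(1-o(1))\|u_n\|^2$, while $\mathrm{Opt}_F(u_n)=\|u_n\|^2/(1+\beta\bar s+o(1))$. Since $\|u_n\|^2/\delta^2\to\infty$, letting $\beta\to1$ gives the lower bound.

For the upper bound let $t=(1+\varepsilon)^3(1+\bar s)$ with $\varepsilon$ small, and put
$$\hat\theta_k=\Big(1-\frac{\tilde v_k}{|Z_k|^2}\Big)Z_k\,\mathbf 1\{|Z_k|^2>t\tilde v_k\},\qquad\ell_k=|\hat\theta_k-\theta_k|^2.$$
We always have $|\hat\theta_k-Z_k|^2\le t\tilde v_k$ and $|\hat\theta_k|\le|Z_k|$. If degree $k$ is kept and $B_k$ fails, (8) gives $|\eta_k|\le|Z_k|/(1+\varepsilon)$, hence $|Z_k|\le2|\theta_k|/\varepsilon$. Consequently
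$$\ell_k\le K\min\{|\theta_k|^2,\ |\eta_k|^2+\tilde v_k\}+K|\eta_k|^2\mathbf 1_{B_k}.$$
The last terms sum to $KW$. The minimum has $L^2$ norm at most $8\phi_k$. By (6), the first term therefore contributes at most $\varepsilon\phi_k$ to $\mathbb E\ell_k\mathbf 1_{G_k^c}$ once $k$ exceeds a suitable $k_0$. The degrees $k\le k_0$ contribute at most $K\delta^2$ in total.

On $G_k$, $|Z_k|^2$ differs from $|\theta_k|^2+v_k$ by a relative error of at most $2\varepsilon$. If the degree is discarded, then
$$\ell_k=|\theta_k|^2=\phi_k\,\frac{|\theta_k|^2+v_k}{v_k}\le(1+C\varepsilon)\,t\,\phi_k.$$
If it is kept, then $|\theta_k|^2\ge\bar sv_k/2$, so $v_k\le C\phi_k$. With $\mu=v_k/(v_k+|\theta_k|^2)$, the definition of $G_k$ gives
$$|(1-\mu)Z_k-\theta_k|^2\le(1+2\varepsilon)\phi_k,\qquad|\hat\theta_k-(1-\mu)Z_k|\le C\varepsilon\sqrt{v_k}.$$
Thus $\ell_k\le(1+C\varepsilon)\phi_k$ in this case. Summation over $k$ yields the bound $(1+C\varepsilon)(1+\bar s)\,\mathrm{Opt}_F(x)+K\delta^2$. q.e.d.

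**Remark**
Let $\alpha$ be the angular radius of the Earth as seen from the satellite, so that $\sin\alpha=1/q$. By (18), two measurements lose exactly the factor $\cot(\alpha/2)$ in root mean square error against the ideal filter.

### 2.8. Relaxation of Isotropy

Fix $\gamma\in(0,1]$ and a finite $m$. Let the $\xi^{(i)}$ be independent copies of a centered Gaussian noise, with arbitrary correlations between different degrees. Assume only that the covariance of $\eta_k$ has trace $v_k$ as in (1), and that its eigenvalues are at most $v_k/(\gamma d_k)$.

An example is spatially uncorrelated noise whose variance depends on the location. By the addition theorem, one can take $\gamma$ to be the ratio of mean to maximal variance.

**Theorem 2.10**
*The uniform price for this class is $\max\{1,s\}$, where $J(s)=L/\gamma$.*

**Proof**
Write the eigenvalues as $\mu_iv_k/(\gamma d_k)$, so that $\mu_i\in[0,1]$ and $\sum_i\mu_i=\gamma d_k$. The function $f$ in (7) is concave with $f(0)=0$. Therefore
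$$\mathbb E\exp\Big(\frac{\lambda\gamma d_k}{2v_k}\big(|\eta_k|^2-t\tilde v_k\big)\Big)=\exp\Big(-\frac12\sum_if(\lambda\mu_i)\Big)\le e^{-\gamma d_kf(\lambda)/2}.$$
So Lemma 2.1 holds with $\gamma d_k$ in place of $d_k$. The same is true of (6), and the $L^p$ bounds are unchanged.

The events $B_k=\{|\eta_k|^2>(1+\varepsilon)(1+s)\tilde v_k\}$ have probability at most $e^{-k(L+\gamma J(\varepsilon))}$. They satisfy (8) with $s$ in place of $\bar s$, and Hölder's inequality again gives $\mathbb EW\le K\delta^2$. The proof of Theorem 2.3 for the penalty $(1+c)\tilde V_n$ uses only these facts and no independence between degrees. This gives the upper bound.

For the lower bound, take noise with the spectrum (17) that is independent between degrees and, within degree $k$, isotropic on a subspace of dimension $\lceil\gamma d_k\rceil$. Restrict $x$ to these subspaces. In Lemma 2.4, the budget $L/\gamma$ then gives $\Lambda$ a mean of at most $nL'+O(1)$ with $L'<L$, and the other estimates change only by constants. The argument for Theorem 2.5 now yields $\max\{1,s\}$. q.e.d.

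The price tends to infinity as $\gamma\to0$, so some restriction on the anisotropy is necessary.

## 3. NUMERICS

The following numbers are evaluations of the formulas above; no simulation is involved. With $R=6371$ km, (16) gives the greatest height at which the uniform price is $1$.

| Measurements $m$ | 2 | 3 | 4 | 10 | known noise |
|---|---|---|---|---|---|
| Critical height (km) | 386 | 565 | 668 | 884 | 1056 |

The next table compares two measurements with known noise. Its first two rows are the orbits used in [2].

| $q$ | $\bar s_2$ | $\bar s_\infty$ | $\Gamma_2$ | $\Gamma_\infty$ | $\kappa_c$ for $m=2$ |
|---|---|---|---|---|---|
| 1.03 | 0.63 | 0.38 | 1 | 1 | 0.319 |
| 1.06 | 0.99 | 0.56 | 1 | 1 | 0.353 |
| 1.08 | 1.21 | 0.66 | 1.21 | 1 | 0.372 |
| 1.25 | 3 | 1.26 | 3 | 1.26 | 0.5 |

## 4. DISCUSSION AND OUTLOOK

In downward continuation on the sphere, two measurements suffice to regularize without a logarithmic loss. At both orbits of [2], no constant factor needs to be lost either. The balancing principle works with a fixed $\kappa$, and $\kappa_c$ tends to $\frac14$ as the height tends to zero. This agrees with the size of the value found there by experiment. The comparison is only indicative, since those experiments used finitely many degrees and a different noise estimate.

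Whenever the price exceeds $1$, the number of measurements matters even though the noise level of their average is held fixed. For the uniform price and for the spectra of Corollary 2.6, splitting the same data into more independent parts then strictly lowers it.

Our results identify the leading constant. The constant $K$ of the remainder has not been optimized and may be large when $\varepsilon$ or the height is small. We have not decided whether the infima in Definition 2.2 are attained, or what happens at $\kappa=\kappa_c$. The function $J$ comes from Gaussian large deviations, so other noise laws require a separate analysis.
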